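\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bd}{\bs{d}}
\newcommand{\be}{\bs{e}}
\newcommand{\BD}{BDCA$_\text{e}$}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Boosted-DCA with Exact Line Search for Polynomial Programs:\\
Tight Complexity and Convergence without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

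\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the convergence theorems of Zhang and Niu for the Boosted DCA with exact line search (\BD) on linearly constrained polynomial programs. We remove their strong convexity assumption and replace square summability by summability, with an explicit bound that involves no {\L}ojasiewicz exponent or constant. For bounded runs in fixed dimension and degree on a given polyhedron, this lowers the worst-case complexity from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$. This order is attained, and the constant must be exponential in the dimension. For power-sum decompositions, we then prove that a bounded run converges, with no regularization and no bound on the step sizes, unless the line search crosses a hill of the objective infinitely often. One scalar test on the roots computed by the line search removes this exception and yields rates for the iterates. Without the test, convergence holds for quadratic objectives and can fail for cubic ones. A further example shows that strict convexity of the components cannot replace the power-sum structure.
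\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:POPL}
\min_{\x\in\calP}f(\x),\tag{POPL}
\end{equation}
in which $\calP\subset\R^n$ is a nonempty polyhedron and $f$ is a polynomial of degree at most $d$ ($d\ge2$) that is bounded below on $\calP$. Portfolio selection with higher-order moments and box-constrained polynomial optimization are typical instances.

Writing $f=g-h$ with convex polynomials $g$ and $h$ turns \eqref{eq:POPL} into a difference-of-convex (DC) program. Zhang and Niu \cite{ZN} showed how to take $g$ and $h$ as sums of even powers of affine functions. Their method \BD\ follows each step $\bd^k$ of the DC algorithm (DCA) by an exact line search along $\bd^k$. Assuming that $h$ is strongly convex and that the iterates are bounded, they proved that limit points are critical, that $\sum_k\|\bd^k\|^2<\infty$, and that the objective values converge at the Kurdyka--{\L}ojasiewicz (KL) rates \cite[Theorems 1 and 2]{ZN}. They also remarked that the iterates converge if the step sizes are bounded. Three gaps remain. Power sums need not be strongly convex, so in general these results apply only after $\frac\rho2\|\x\|^2$ is added to both components. Square summability gives only an $O(\varepsilon^{-2})$ iteration bound. Finally, an exact line search provides no bound on the step sizes.

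Regarding the iterates, Le Thi et al.\ \cite{LHP} and Niu \cite{Niu} proved convergence of DCA under {\L}ojasiewicz-type inequalities. Arag\'on Artacho et al.\ \cite{AFV,AV} and Niu et al.\ \cite{NWLP} did so for the boosted DCA with strongly convex components and an Armijo-type search. Chen et al.\ \cite{CFS} recently treated Bregman proximal methods with a broad class of kernels by means of parameterization functions. Exact searches are more delicate: Powell \cite{Powell} showed that coordinate descent can cycle, and Bolte and Pauwels \cite{BP} showed that steepest descent can fail to converge on a smooth convex function.

Regarding complexity, the order $\varepsilon^{-2}$ is tight on smooth DC functions, both for DCA \cite{AKZ,GT} and for boosted variants \cite{AKT,An}. For the gradient method on one fixed definable function, Josz \cite{Josz} obtained an $o(1/k)$ rate for the smallest gradient norm. His constants depend on a desingularizing function, and so give no bound that is uniform over polynomials of a given degree. D'Acunto and Kurdyka \cite{DK21} proved such a uniform bound for the length of continuous gradient trajectories.

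\emph{Contribution.} (i) For the unmodified \BD\ and any decomposition into convex polynomials, we bound the sum of the residuals explicitly (Theorem \ref{thm:sum}). This gives complexity $O(\varepsilon^{-1})$ (Corollary \ref{cor:complexity}), which is tight (Proposition \ref{prop:lower}). (ii) The rates of \cite{ZN} hold without strong convexity (Theorem \ref{thm:rate}). (iii) For power-sum decompositions, we prove convergence of the whole sequence without strong convexity and with unbounded step sizes (Theorem \ref{thm:conv}). For the unmodified method the only obstruction is repeated hill crossing, and a guarded exact line search eliminates it. (iv) This obstruction occurs for cubic programs (Theorem \ref{thm:cubic}), and the power-sum structure is needed in (iii) (Proposition \ref{prop:convex}).

Section \ref{sec:pre} collects notation and known facts. Section \ref{sec:alg} describes the method and the guard. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:sharp} shows that it is sharp. Open questions are listed at the end.

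\section{Notations and preliminaries}\label{sec:pre}
Vectors are set in bold, $\be$ is the vector of ones, $\be_i$ is a coordinate vector, and $\B(\bs c,R)$ is a closed Euclidean ball. The Bregman divergence of a differentiable convex function $g$ is
$$D_g(\x,\y)=g(\x)-g(\y)-\langle\nabla g(\y),\x-\y\rangle\ge0.$$
Let $N_\calP$ be the number of nonempty faces of $\calP$, including $\calP$ itself. It equals $1$ for $\R^n$ and $3^n$ for a box. With $\mathcal N_\calP$ denoting the normal cone, the \emph{residual} at $\y\in\calP$ is
$$r(\y)=\dist\big(\bs0,\nabla f(\y)+\mathcal N_\calP(\y)\big),$$
and $\y$ is \emph{critical} if $r(\y)=0$. For a face $F$, let $f_F$ be the composition of $f$ with the orthogonal projection onto the affine hull of $F$. It is a polynomial of degree at most $d$. On the relative interior $\operatorname{ri}F$ the normal cone is orthogonal to $F$, so
\begin{equation}\label{eq:face}
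f_F(\y)=f(\y),\qquad\|\nabla f_F(\y)\|\le r(\y)\qquad(\y\in\operatorname{ri}F).
\end{equation}
A number $\theta\in[0,1)$ is a \emph{KL exponent} at $\bar\y\in\calP$ if, for some $M>0$, we have $(f(\y)-f(\bar\y))^\theta\le M\,r(\y)$ for all $\y\in\calP$ near $\bar\y$ with $f(\y)>f(\bar\y)$. Every larger number below $1$ is then a KL exponent too.

Besides Sard's theorem and the area formula for curves, we use the following results.
\begin{itemize}
\item[(F1)] Markov's inequality \cite{BE}: a univariate polynomial $\phi$ of degree at most $d$ satisfies $\max_{[0,1]}|\phi'|\le2d^2\max_{[0,1]}|\phi|$.
\item[(F2)] B\'ezout's inequality \cite{BCR}: a system of $j$ polynomial equations of degree at most $D$ in $j$ unknowns has at most $D^j$ real solutions with nonsingular Jacobian.
\item[(F3)] \cite{DK05} Let $\theta_0=1-1/(d(3d-3)^{n-1})$. If $\psi$ is a polynomial of degree at most $d$ on $\R^n$ and $\bar\y\in\R^n$, then $|\psi-\psi(\bar\y)|^{\theta_0}\le M\|\nabla\psi\|$ near $\bar\y$ for some $M>0$.
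\item[(F4)] \cite[Lemma 4]{ZN} Let $s_k\downarrow0$ and $s_{k+1}^\alpha\le C(s_k-s_{k+1})$ for large $k$. Then the convergence is linear if $0<\alpha\le1$, and $s_k=O(k^{-1/(\alpha-1)})$ if $\alpha>1$.
\item[(F5)] \cite{BK} A convex polynomial that is bounded below on a nonempty polyhedron attains its minimum there.
\end{itemize}

\section{\BD\ and a guarded exact line search}\label{sec:alg}
From now on $f=g-h$, where $g$ and $h$ are convex polynomials on $\R^n$.

\begin{algo}[\BD\ \cite{ZN}]
Given $\x^0\in\calP$, repeat for $k=0,1,\ldots$

\textbf{Step 1:} Choose $\y^k\in\argmin_{\x\in\calP}\{g(\x)-\langle\nabla h(\x^k),\x\rangle\}$ and put $\bd^k=\y^k-\x^k$.

\textbf{Step 2:} Put $\bar t=\sup\{t\ge0:\y^k+t\bd^k\in\calP\}$ and $\hat f(t)=f(\y^k+t\bd^k)$. Let $\mathcal R$ consist of $0$, the roots of $\hat f'$ in $(0,\bar t)$, and $\bar t$ if it is finite.

\textbf{Step 3:} Choose $t_k\in\argmin_{t\in\mathcal R}\hat f(t)$ and put $\x^{k+1}=\y^k+t_k\bd^k$.
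\end{algo}

We add three comments.
\begin{itemize}
\item[(i)] Up to a constant, the objective in Step 1 majorizes $f$. Hence $\y^k$ exists by (F5).
\item[(ii)] In \cite{ZN} the method stops once $\|\bd^k\|<\varepsilon(1+\|\x^k\|)$. We let it run forever and count the iterations at which this test fails.
\item[(iii)] A \emph{boosted sequence} is any sequence obtained from Step 1 and an update $\x^{k+1}=\y^k+t_k\bd^k\in\calP$ with $t_k\ge0$ and $f(\x^{k+1})\le f(\y^k)$. Both DCA and \BD\ generate such sequences. Note that $\y^k$ lies on the segment $[\x^k,\x^{k+1}]$.
\end{itemize}
We write $\delta_k=f(\x^k)-f(\y^k)$. The next estimates are standard.

\begin{lemma}\label{lem:basic}
For a boosted sequence, the following hold.
\begin{itemize}
\item[(i)] $\delta_k\ge D_g(\x^k,\y^k)+D_h(\y^k,\x^k)$, and $f$ is nonincreasing along the segment from $\x^k$ to $\y^k$.
\item[(ii)] If $\x^k,\y^k\in\B(\bs c,R)$ and $L>0$ bounds $\|\nabla^2h\|$ on $\B(\bs c,3R)$, then $r(\y^k)^2\le2L\delta_k$.
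\end{itemize}
\end{lemma}
\begin{proof}
We drop the index $k$. Optimality in Step 1 means that $\nabla h(\x)-\nabla g(\y)\in\mathcal N_\calP(\y)$, so $\langle\nabla g(\y)-\nabla h(\x),\bd\rangle\le0$. The inequality in (i) follows from
$$\delta=D_g(\x,\y)+D_h(\y,\x)-\langle\nabla g(\y)-\nabla h(\x),\bd\rangle.$$
For $\z\in[\x,\y]$, monotonicity of $\nabla g$ and $\nabla h$ gives $\langle\nabla f(\z),\bd\rangle\le\langle\nabla g(\y)-\nabla h(\x),\bd\rangle\le0$.

For (ii), put $\bs v=\nabla h(\y)-\nabla h(\x)$. Then $-\bs v\in\nabla f(\y)+\mathcal N_\calP(\y)$, so $r(\y)\le\|\bs v\|$. As $\|\bs v\|\le2LR$, the point $\y-\bs v/L$ lies in $\B(\bs c,3R)$. Taylor's formula gives
$0\le D_h(\y-\bs v/L,\x)\le D_h(\y,\x)-\|\bs v\|^2/(2L)$, and (i) completes the proof.
\end{proof}

Thus $f(\x^k)$ decreases to a finite limit $f_{opt}$, and we put $s_k=f(\x^k)-f_{opt}$.

\paragraph{Efficient steps and jumps.}
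Given $\sigma>0$, we call step $k$ \emph{$\sigma$-efficient} if $t=t_k$ satisfies
\begin{equation}\label{eq:eff}
f(\x^k)-f(\y^k+t\bd^k)\ge\sigma(1+t)\,\delta_k.
\end{equation}
We call it a \emph{jump} if $f$ exceeds $f(\x^k)$ somewhere on $[\x^k,\x^{k+1}]$. For polynomials, an exact step that is not a jump is efficient, however long it is.

\begin{lemma}\label{lem:markov}
If $f(\x^{k+1})\le f\le f(\x^k)$ on $[\x^k,\x^{k+1}]$, then step $k$ is $d^{-2}$-efficient. This applies to every step of \BD\ that is not a jump, and to the step given by the first local minimizer of $\hat f$ on $[0,\bar t]$.
\end{lemma}
\begin{proof}
Let $\phi(\tau)=f(\x^k+\tau(\x^{k+1}-\x^k))$ and $\Delta=\phi(0)-\phi(1)$. Applying (F1) to $\phi-\phi(1)-\Delta/2$ gives $|\phi'|\le d^2\Delta$ on $[0,1]$. Hence $\delta_k=\phi(0)-\phi(\frac1{1+t_k})\le d^2\Delta/(1+t_k)$. In the two cases named, the hypothesis holds on $[\y^k,\x^{k+1}]$ by the choice of $t_k$, and on $[\x^k,\y^k]$ by Lemma \ref{lem:basic}(i).
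\end{proof}

\paragraph{Guarded exact line search.}
Fix $0<\sigma\le d^{-2}$. The \emph{guarded \BD} deletes from $\mathcal R$, before Step 3, the candidates that violate \eqref{eq:eff}. It needs no new root and no new function value. By Lemma \ref{lem:markov}, the first local minimizer always survives, and so does every global minimizer that is not a jump. Jumps with enough decrease survive as well, and $\sigma$ may be arbitrarily small.

\section{Convergence analysis for \BD}\label{sec:conv}
The following assumptions are in force only where they are invoked.

\begin{assume}\label{as:sc}
The polynomial $h$ is strongly convex with modulus $\rho>0$.
\end{assume}
\begin{assume}\label{as:ps}
There are finitely many affine functions $\ell_i$ and integers $p_i\ge1$ with
$$g=\sum_{i\in\mathcal I^+}\ell_i^{2p_i},\qquad h=\sum_{i\in\mathcal I^-}\ell_i^{2p_i},$$
and the $\ell_i$, $i\in\mathcal I^+\cup\mathcal I^-$, together separate the points of $\calP$.
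\end{assume}

Both decompositions of \cite{ZN}, T-PSDC and HD-PSDC, have this form, with or without the term $\frac\rho2\|\x\|^2$. Separation fails only if $g$ and $h$ are both constant along some direction parallel to $\calP$, in which case Step 1 does not control the motion in that direction.

\subsection{A uniform summability bound}
The first part of the next proof follows the talweg method of D'Acunto and Kurdyka \cite{DK21}. The other two parts transfer it to discrete sequences, with no restriction on the distance between consecutive points.

\begin{lemma}\label{lem:talweg}
Let $\psi$ be a polynomial of degree at most $d$ on $\R^n$, and let $\z^0,\ldots,\z^J$ lie in a cube $\mathcal K=\bs c+[-R,R]^n$. Suppose that $\Gamma>0$ and
$$e_j:=\psi(\z^{j-1})-\psi(\z^j)\ge\|\nabla\psi(\z^j)\|^2/\Gamma\qquad(j=1,\ldots,J).$$
Then, with $N=(2d)^n$,
$$\sum_j\sqrt{e_j}\le4nNR\sqrt\Gamma+2\Big(5N\sum_je_j\Big)^{1/2}.$$
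\end{lemma}
\begin{proof}
(a) \emph{An integral bound.} The cube is the disjoint union of its relatively open faces $Q$, and $\sum_Q(2d-2)^{\dim Q}=N$ by the binomial theorem. Let $\nabla_Q$ be the gradient in the free coordinates of $Q$. Fix $\epsilon>0$ and put
$$W(\z)=\|\nabla\psi(\z)\|^2+\epsilon+\langle\bs v,\z\rangle.$$
By Sard's theorem we can choose $\bs v$ so that $|\langle\bs v,\z\rangle|<\epsilon$ on $\mathcal K$ and, whenever $\dim Q\ge1$, zero is a regular value of both maps
$$Q\ni\z\mapsto\nabla_QW(\z),\qquad Q\times\R\ni(\z,\lambda)\mapsto\nabla_QW(\z)-\lambda\nabla_Q\psi(\z).$$
Their components have degree at most $2d-2$. By (F2), the restrictions $W|_Q$ have at most $N$ critical points in total, each vertex being counted as one.

The zero set $C_Q$ of the second map is a smooth curve. Let $z_i$ be a free coordinate of $Q$. Almost every number is a regular value of $z_i$ on $C_Q$, and by (F2) such a value is taken at most $(2d-2)^{\dim Q}$ times. The area formula gives $\int_{C_Q}|\mathrm dz_i|\le2R(2d-2)^{\dim Q}$, and so $\sum_Q\int_{C_Q}\|\mathrm d\z\|\le2nNR$.

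On the interval $I=\psi(\mathcal K)$, define the positive lower semicontinuous function
$$\omega(s)=\min\{W(\z):\z\in\mathcal K,\ \psi(\z)=s\}.$$
Almost every $s\in I$ is neither a value of $\psi$ at a vertex nor a critical value of any $\psi|_Q$. For such $s$, a minimizer and its Lagrange multiplier form a point of some $C_Q$. Since $\|\nabla\psi\|\le\sqrt W$, the area formula yields
\begin{equation}\label{eq:integral}
\int_I\frac{\mathrm ds}{\sqrt{\omega(s)}}\le\sum_Q\int_{C_Q}\frac{|\mathrm d\psi|}{\sqrt W}\le2nNR.
\end{equation}

(b) \emph{Monotone pieces.} Let $s$ be a local minimizer of $\omega$, and let $\z$ attain $\omega(s)$. Since $W\ge\omega\circ\psi$ on $\mathcal K$, the point $\z$ is a local minimizer of $W$ on $\mathcal K$. Hence $\omega$ has at most $N$ local minimizers, and deleting them from $I$ leaves at most $N+1$ intervals.

For $a<b<c$ in one of these intervals, $\omega(b)>\min\{\omega(a),\omega(c)\}$, since otherwise $\omega$ would attain its minimum over $[a,c]$ at an interior point. So $\omega$ is quasiconcave on the interval: it is nondecreasing to the left of some point and nonincreasing to its right. We obtain a set $S$ of at most $2N+1$ points such that $\omega$ is monotone on each component of $I\setminus S$.

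(c) \emph{Summation.} The intervals $I_j=[\psi(\z^j),\psi(\z^{j-1})]$ have disjoint interiors. Call an index $j$ with $e_j>0$ exceptional if $j=1$ or $I_j$ meets $S$. There are at most $4N+3\le5N$ exceptional indices. By the Cauchy--Schwarz inequality, they contribute at most $(5N\sum_je_j)^{1/2}$ to $\Sigma:=\sum_j\sqrt{e_j}$.

For any other $j$ with $e_j>0$, the function $\omega$ is monotone on $I_j$, so on this interval
$$\omega\le\max\{W(\z^{j-1}),W(\z^j)\}\le\Gamma a_j^2,\qquad a_j:=\sqrt{e_{j-1}}+\sqrt{e_j}+\sqrt{2\epsilon/\Gamma}.$$
With $b_j=\sqrt\Gamma\int_{I_j}\omega^{-1/2}$, we get $e_j\le a_jb_j$ and hence $\sqrt{e_j}\le a_j/4+b_j$. Summing and using \eqref{eq:integral},
$$\Sigma\le\frac\Sigma2+\frac J4\sqrt{2\epsilon/\Gamma}+2nNR\sqrt\Gamma+\Big(5N\sum_je_j\Big)^{1/2}.$$
Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sum}
Let $\{\x^k\}$ be a boosted sequence, for instance one generated by \BD. Neither strong convexity nor boundedness is assumed.
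\begin{itemize}
\item[(i)] All limit points of $\{\x^k\}$ are critical.
\item[(ii)] Let $\B=\B(\bs c,R)$ be any ball, and let $L>0$ bound $\|\nabla^2h\|$ on $\B(\bs c,3R)$. Then
\begin{equation}\label{eq:main}
\sum_{k:\ \x^k,\y^k\in\B}\sqrt{\delta_k}\ \le\ \Lambda:=N_\calP\Big(6n(2d)^nR\sqrt L+5(2d)^{n/2}\sqrt{f(\x^0)-f_{opt}}\Big).
\end{equation}
\item[(iii)] Over the same indices, $\sum r(\y^k)\le\sqrt{2L}\,\Lambda$. Under Assumption \ref{as:sc}, also $\sum\|\bd^k\|\le\sqrt{2/\rho}\,\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) This is the classical argument. For $\z\in\calP$, Step 1 and the convexity of $h$ give
$$f_{opt}\le f(\y^k)\le g(\z)-h(\x^k)-\langle\nabla h(\x^k),\z-\x^k\rangle.$$
At a limit point $\x^*$ we have $f(\x^*)=f_{opt}$, so $g(\x^*)\le g(\z)-\langle\nabla h(\x^*),\z-\x^*\rangle$. Thus $\x^*$ minimizes $g-\langle\nabla h(\x^*),\cdot\rangle$ over $\calP$ and is critical.

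(ii) Fix a face $F$. Let $k_0<\cdots<k_J$ be any indices of the sum with $\y^{k_j}\in\operatorname{ri}F$, and put $\z^j=\y^{k_j}$. By \eqref{eq:face} and Lemma \ref{lem:basic}(ii),
$$f_F(\z^{j-1})-f_F(\z^j)\ge\delta_{k_j}\ge\|\nabla f_F(\z^j)\|^2/(2L).$$
We apply Lemma \ref{lem:talweg} with $\psi=f_F$ and $\Gamma=2L$. As $N=(2d)^n\ge4$,
$$\sum_{j=0}^J\sqrt{\delta_{k_j}}\le\sqrt{s_0}+4nNR\sqrt{2L}+2\sqrt{5Ns_0}\le6nNR\sqrt L+5\sqrt{Ns_0}.$$
The relative interiors of the faces partition $\calP$, so summing over $F$ gives \eqref{eq:main}.

(iii) By Lemma \ref{lem:basic}, $r(\y^k)^2\le2L\delta_k$, and $\delta_k\ge\frac\rho2\|\bd^k\|^2$ under Assumption \ref{as:sc}.
\end{proof}

\begin{corollary}\label{cor:complexity}
Consider a run of \BD\ and $0<\varepsilon\le1$.
\begin{itemize}
\item[(i)] If the iterates stay in $\B$, then $r(\y^k)\ge\varepsilon$ for at most $\sqrt{2L}\,\Lambda/\varepsilon$ indices. If Assumption \ref{as:sc} also holds, the stopping test fails at most $\sqrt{2/\rho}\,\Lambda/\varepsilon$ times.
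\item[(ii)] Let Assumption \ref{as:sc} hold and $\deg h\le2p$ with $p\ge2$. Even for unbounded iterates, the stopping test fails only $O(\varepsilon^{-2p/(p+1)})$ times. For quartic $h$ this is $O(\varepsilon^{-4/3})$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{thm:sum}(iii), because $\y^k\in[\x^k,\x^{k+1}]\subset\B$.

For (ii), assign to each failing index the least $R\in\{1,2,4,\ldots\}$ with $\x^k,\y^k\in\B(\bs0,R)$. If $R>1$, then $\|\x^k\|\ge R/4$ or $\|\bd^k\|\ge R/4$. In all cases $\|\bd^k\|\ge\varepsilon R/4$. For this ball $\Lambda=O(R^p)$, and moreover $\sum_k\|\bd^k\|^2\le2s_0/\rho$. So $O(\min\{R^{p-1}/\varepsilon,(\varepsilon R)^{-2}\})$ indices are assigned to $R$. Splitting the sum over $R$ at $\varepsilon^{-1/(p+1)}$ gives two geometric series, each of the stated order.
\end{proof}

\begin{remark}
The coefficients of $f$ enter $\Lambda$ only through $L$ and the initial gap, as in the usual $O(\varepsilon^{-2})$ bound. In particular, $\Lambda$ is unaffected by degenerate or nearly degenerate critical points.
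\end{remark}

\subsection{Convergence rate of the objective values}
\begin{theorem}\label{thm:rate}
Let $\{\x^k\}$ be a bounded boosted sequence, and let $\theta$ be a KL exponent at every limit point of $\{\y^k\}$. The number $\theta_0$ in (F3) is always such an exponent.
\begin{itemize}
\item[(i)] For $\theta=0$, we have $s_k=0$ for large $k$.
\item[(ii)] For $0<\theta\le1/2$, the sequence $\{s_k\}$ tends to $0$ linearly.
\item[(iii)] For $1/2<\theta<1$, we have $s_k=O(k^{-1/(2\theta-1)})$.
\end{itemize}
\end{theorem}
\begin{proof}
A point of $\calP$ close to $\bar\y$ lies in the relative interior of a face $F$ that contains $\bar\y$. So (F3), applied to each $f_F$, and \eqref{eq:face} show that $\theta_0$ is a KL exponent at every $\bar\y\in\calP$.

We may assume that $s_k>0$ for all $k$. Then $f(\y^k)-f_{opt}=s_k-\delta_k\ge s_{k+1}>0$. The limit points of $\{\y^k\}$ form a compact set on which $f=f_{opt}$. Covering it by finitely many neighborhoods on which the KL inequality holds, and using Lemma \ref{lem:basic}(ii), we find $C>0$ with
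\begin{equation}\label{eq:KL}
(s_k-\delta_k)^{2\theta}\le C\delta_k\qquad\text{for large }k.
\end{equation}
Hence $s_{k+1}^{2\theta}\le C(s_k-s_{k+1})$. For $\theta=0$ this contradicts $s_k\to0$. The other cases follow from (F4).
\end{proof}

Under Assumption \ref{as:sc}, the sequences $\{\x^k\}$ and $\{\y^k\}$ have the same limit points, and we recover the rates of \cite[Theorem 2]{ZN}.

\subsection{Convergence of the whole sequence}
The next lemma is the telescoping argument of Absil et al.\ \cite{AMA}, with $(1+t_k)\sqrt{\delta_k}$ in place of the length of a step.

\begin{lemma}\label{lem:tail}
In the setting of Theorem \ref{thm:rate}, let $\theta\ge1/2$, and let $\mathcal E$ be the set of $\sigma$-efficient steps. Then
$$\sum_{j\ge k,\ j\in\mathcal E}(1+t_j)\sqrt{\delta_j}=O(s_k^{1-\theta}).$$
\end{lemma}
\begin{proof}
If some $s_k$ vanishes, so do all $\delta_j$ with $j\ge k$. Otherwise there is $c>0$ with $\sqrt{\delta_j}\ge cs_j^\theta$ for large $j$. This follows from \eqref{eq:KL} when $\delta_j\le s_j/2$, and from $s_j\le1$ and $2\theta\ge1$ when $\delta_j>s_j/2$. For large $j\in\mathcal E$, inequality \eqref{eq:eff} and concavity of $s\mapsto s^{1-\theta}$ give
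$$(1+t_j)\sqrt{\delta_j}\le\frac{s_j-s_{j+1}}{\sigma\sqrt{\delta_j}}\le\frac{s_j-s_{j+1}}{\sigma cs_j^\theta}\le\frac{s_j^{1-\theta}-s_{j+1}^{1-\theta}}{\sigma c(1-\theta)}.$$
Summing over $j$ finishes the proof.
\end{proof}

Without strong convexity this does not bound the length of the steps. When $\ell_i(\x^k)$ is close to $0$, a long step can increase $|\ell_i|$ by a large amount while $(1+t_k)\sqrt{\delta_k}$ stays small. We will see that the \emph{decreases} of $|\ell_i|$ are still controlled, and for a bounded sequence this suffices.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{as:sc} or Assumption \ref{as:ps} hold. Let $\{\x^k\}$ be a bounded boosted sequence, let $\sigma>0$, and let $\mathcal J$ be the set of steps that are not $\sigma$-efficient. Suppose that $\sum_{k\in\mathcal J}\|\x^{k+1}-\x^k\|<\infty$.
\begin{itemize}
\item[(i)] The sequence $\{\x^k\}$ converges to a critical point $\x^*$.
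\end{itemize}
Put $p=1$ under Assumption \ref{as:sc}. Otherwise, let $p\ge1$ be the least integer such that the $\ell_i$ with $p_i\le p$ or $\ell_i(\x^*)\ne0$ separate the points of $\calP$.
\begin{itemize}
\item[(ii)] If $p=1$, then $\sum_k\|\x^{k+1}-\x^k\|<\infty$.
\item[(iii)] If $\mathcal J$ is finite and $\theta\ge1/2$ is a KL exponent at $\x^*$, then $\|\x^k-\x^*\|=O(s_k^{(1-\theta)/p})$. So the convergence is R-linear for $\theta=1/2$, and for $\theta>1/2$,
$$\|\x^k-\x^*\|=O\Big(k^{-\frac{1-\theta}{p(2\theta-1)}}\Big).$$
\end{itemize}
\end{theorem}
\begin{proof}
The Bregman divergence of $t\mapsto t^{2p_i}$ at $(a,b)$ equals
$$(a-b)^2\cdot2p_i(2p_i-1)\int_0^1(1-\tau)\big(b+\tau(a-b)\big)^{2p_i-2}\,\mathrm d\tau.$$
The integral is homogeneous of degree $2p_i-2$ in $(a,b)$ and positive away from the origin. It is therefore at least a positive multiple of $\max\{|a|,|b|\}^{2p_i-2}$. Under Assumption \ref{as:ps}, Lemma \ref{lem:basic}(i) now gives $c>0$ such that, for all $i$ and $k$,
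\begin{equation}\label{eq:weight}
|\ell_i(\x^k)|^{p_i-1}\,|\ell_i(\y^k)-\ell_i(\x^k)|\le c\sqrt{\delta_k}.
\end{equation}
Under Assumption \ref{as:sc}, the same holds with the coordinate functions as the $\ell_i$ and with $p_i=1$.

Fix $i$, and put $u_k=\ell_i(\x^k)$ and $a_k=|u_k|^{p_i-1}|u_{k+1}-u_k|$. Since $\x^{k+1}-\x^k=(1+t_k)\bd^k$, inequality \eqref{eq:weight} gives $a_k\le c(1+t_k)\sqrt{\delta_k}$. Boundedness gives $a_k=O(\|\x^{k+1}-\x^k\|)$. We use the first bound and Lemma \ref{lem:tail} for $k\notin\mathcal J$, and the second for $k\in\mathcal J$. This shows that $A_k:=\sum_{j\ge k}a_j$ is finite.

By convexity of $t\mapsto t^{p_i}$ on $[0,\infty)$,
$$|u_k|^{p_i}-|u_{k+1}|^{p_i}\le p_i|u_k|^{p_i-1}(|u_k|-|u_{k+1}|)\le p_ia_k.$$
So the bounded sequence $|u_k|^{p_i}-p_iA_k$ is nondecreasing, and $|u_k|$ has a limit $\upsilon$.

\textbf{Case 1:} $\upsilon>0$ or $p_i=1$. Then $|u_{k+1}-u_k|=O(a_k)$. Hence $\{u_k\}$ has finite variation and lies within $O(A_k)$ of its limit.

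\textbf{Case 2:} $\upsilon=0$. The nondecreasing sequence tends to $0$, so $|u_k|\le(p_iA_k)^{1/p_i}$.

Thus every $\ell_i(\x^k)$ converges. An affine map that is injective on $\calP$ is injective on its affine hull, so it has a Lipschitz inverse. Therefore $\{\x^k\}$ converges, and the limit is critical by Theorem \ref{thm:sum}(i). If $p=1$, the $\ell_i$ of Case 1 separate points, which gives (ii). If $\mathcal J$ is finite, then $\y^k\to\x^*$ and Lemma \ref{lem:tail} give $A_k=O(s_k^{1-\theta})$. The two cases and Theorem \ref{thm:rate} then give (iii).
\end{proof}

\begin{corollary}\label{cor:conv}
Under Assumption \ref{as:sc} or \ref{as:ps}, a bounded run converges to a critical point, at the rates of Theorem \ref{thm:conv}(iii), for each of the following methods:
\begin{itemize}
\item[(i)] the guarded \BD, for every polynomial $f$;
\item[(ii)] the unmodified \BD, if it makes finitely many jumps, and in particular if $f$ is quadratic or is quasiconvex on $\calP$;
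\item[(iii)] any boosted method with $\sup_kt_k<\infty$, including DCA.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), $\mathcal J$ is empty by construction. In (iii), it is empty for $\sigma=1/(1+\sup_kt_k)$. In (ii), take $\sigma=d^{-2}$ and use Lemma \ref{lem:markov}. No jump occurs along a segment on which $f$ is quasiconvex. A quadratic is convex or concave along the search line. In the concave case it keeps decreasing, because it is nonincreasing from $\x^k$ to $\y^k$.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}
We use the fact that every polynomial is a difference of two sums of even powers of affine functions \cite[Proposition 2]{ZN}.

\subsection{A lower bound on the complexity}
The construction combines a variant of Nesterov's Chebyshev--Rosenbrock function \cite{Jarre} with the familiar zigzag of exact line search \cite{Akaike}.

\begin{proposition}\label{prop:lower}
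Let $n\ge3$ and let $d\ge4$ be even. There is $c>0$ such that, for every small $\epsilon>0$, some instance with $\calP=\R^n$ satisfying Assumptions \ref{as:sc} and \ref{as:ps} has a run of \BD\ with the following properties. The run stays in $\B(\bs0,2\sqrt n)$, one can take $\rho=1$ and $L=3$, and $s_0\le1$. At least $c/\epsilon$ iterations have $\min\{\|\bd^k\|,r(\y^k)\}\ge c\epsilon$, and
$$\sum_k\|\bd^k\|\ge\frac15\Big\lfloor\frac{(d/2)^{n-2}}3\Big\rfloor.$$
\end{proposition}
\begin{proof}
Let $T_j$ denote the Chebyshev polynomials, $q=d/2$ and $m=q^{n-2}$. For $\bu\in\R^{n-1}$ put
$$\varphi(\bu)=\eta u_1^2+\sum_{i=1}^{n-2}\big(u_{i+1}-T_q(u_i)\big)^2.$$
Fix $\eta>0$ so small that $\varphi(\bu)\le\eta+\eta^2$ implies $\|\bu\|_\infty\le2$ and $|u_{n-1}-T_m(u_1)|\le1/4$. Solving $\nabla\varphi=\bs0$ from the last coordinate backwards shows that $\nabla\varphi$ vanishes only where $u_1=0$. Write $\varphi=G-H$ with power sums $G,H$. For $\x=(\bu,z)$ put
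$$g=\|\bu\|^2+z^2+\epsilon G(\bu),\qquad h=\|\bu\|^2+\tfrac12z^2+\epsilon H(\bu),\qquad f=\epsilon\varphi(\bu)+\tfrac12z^2.$$
Start at $\x^0=(\be,\epsilon\|\nabla\varphi(\be)\|)$. Then $f(\x^0)=\epsilon\eta+O(\epsilon^2)$, so $\varphi(\bu^k)\le\eta+\eta^2$ and $|z_k|\le2$ for all $k$ when $\epsilon$ is small. This gives the claims on the ball, $\rho$, $L$ and $s_0$.

Put $\xi_k=|z_k|/(\epsilon\|\nabla\varphi(\bu^k)\|)$. Call $k$ regular if $u_1^k\ge1/4$ and $1/2\le\xi_k\le2$. The estimates below are uniform over regular $k$. Step 1 gives $\bd^k=(\epsilon\bs a,-z_k/2)$ with $2\bs a+\nabla G(\bu^k+\epsilon\bs a)=\nabla H(\bu^k)$. Hence $\bs a=O(1)$ and
$$-2\bs a=\nabla\varphi(\bu^k)-\tfrac\epsilon2\nabla^2G(\bu^k)\nabla\varphi(\bu^k)+O(\epsilon^2).$$
With $\tau=1+t_k$, descent of $f$ gives $z_k^2(1-\tau/2)^2\le z_k^2+O(\epsilon^2\tau)$. So $\tau=O(1)$ and $\bu^{k+1}=\bu^k+O(\epsilon)$.

Since $\hat f'(0)=\langle\nabla h(\x^k)-\nabla h(\y^k),\bd^k\rangle<0$, we have $\hat f'(t_k)=0$, that is,
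$$-z_kz_{k+1}=\epsilon^2\langle\nabla\varphi(\bu^{k+1}),-2\bs a\rangle.$$
The angle between $\nabla\varphi(\bu^k)$ and $\nabla\varphi(\bu^{k+1})$ is $O(\epsilon)$. Therefore $z_kz_{k+1}<0$ and
$$\xi_k\xi_{k+1}=1-\epsilon\,b(\bu^k)+O(\epsilon^2),\qquad b=\frac{\langle\nabla^2G\,\nabla\varphi,\nabla\varphi\rangle}{2\|\nabla\varphi\|^2}.$$
As $b$ is smooth for $u_1>0$, we get $\xi_{k+2}/\xi_k=1+O(\epsilon^2)$ whenever $k$ and $k+1$ are regular.

A regular step lowers $f$ by at least $z_k^2/8$, which is of order $\epsilon^2$. So the first index $K$ that is not regular is $O(1/\epsilon)$. From $\xi_0=1$ and $\xi_1=1+O(\epsilon)$ we deduce $\xi_k=1+O(\epsilon)$ for $k\le K$. Hence $u_1^K<1/4$. Also $z_{k+1}/z_k=-1+O(\epsilon)$, so $1+t_k\le5$ for $k<K$.

Thus $u_1^k$ moves from $1$ to below $1/4$ in steps of size $O(\epsilon)$. It follows that $K\ge c/\epsilon$, and both $\|\bd^k\|$ and $r(\y^k)$ are at least $|z_k|/2\ge c\epsilon$ for $k<K$. For $0\le j\le m/3$, at the first index with $u_1^k\le\cos(j\pi/m)$ we have $|u_{n-1}^k-(-1)^j|\le1/4+O(\epsilon)$. So the run has length at least $\lfloor m/3\rfloor$ before index $K$, and this length is at most $5\sum_k\|\bd^k\|$.
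\end{proof}

\subsection{A cubic program on which \BD\ does not converge}
By Corollary \ref{cor:conv}, no guard is needed in degree two. The next theorem shows that this is the exact threshold.

\begin{theorem}\label{thm:cubic}
There are a cubic $f$, a polytope $\calP\subset\R^5$ and a decomposition satisfying Assumptions \ref{as:sc} and \ref{as:ps} for which a run of \BD\ has three limit points. Every subproblem and every line search in this run has a unique solution.
\end{theorem}
\begin{proof}
Write $\x=(\bu,w,z)$ with $\bu\in\R^3$, and read indices modulo $3$. Let
$$\calP=\{\bu\ge\bs0,\ \langle\be,\bu\rangle=1,\ |w|\le1,\ |z|\le1\},\qquad f=\sum_{i=1}^3u_iu_{i+1}(4u_{i+1}-w)+\frac{2wz^2-w^2}8.$$

(a) \emph{The decomposition.} Write $f=G-H$ with power sums $G,H$. Consider the finite group generated by the cyclic shift of $\bu$, the sign change of $w$ and the sign change of $z$. Let $g$ be the sum of all images of $G$ under this group, plus $c_1\|\bu\|^2+c_2w^2+c_3z^2$ with $c_i>0$. Then $g$ and $h=g-f$ are strongly convex power sums, and both are invariant under the cyclic shift.

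Let $\tilde g(b,w,z)$ and $\tilde f(b,w,z)$ be the restrictions of $g$ and $f$ to $\bu=(1-b,b,0)$. Then
$$\tilde f=b(1-b)(4b-w)+(2wz^2-w^2)/8,$$
and $\tilde g$ is a polynomial in $b,w^2,z^2$. So $\nabla^2\tilde g(\bs0)$ is diagonal, and $\mu=\partial_b\partial_z^2\tilde g(\bs0)$ does not depend on the $c_i$. Choose the $c_i$ so that $\nabla^2\tilde g(\bs0)=\kappa\bs I$ with $\kappa\ge4|\mu|$. Put $\gamma=1/2-\mu/\kappa\in[1/4,3/4]$.

(b) \emph{A planar map.} For a small $\bar z>0$, let $U=\{(w,z):0<z\le\bar z,\ z^2/2\le w\le2z^2\}$. For $(w,z)\in U$, define $\bs\beta\in\R^3$ by
$$\nabla\tilde g\big((0,w,z)+\bs\beta\big)-\nabla\tilde g(0,w,z)=-\nabla\tilde f(0,w,z)=\Big(w,\frac{w-z^2}4,-\frac{wz}2\Big).$$
By strong convexity, $\bs\beta$ exists, is continuous in $(w,z)$, and is $O(z^2)$. Between the two arguments of $\nabla\tilde g$, the entries of $\nabla^2\tilde g-\kappa\bs I$ are $O(z^2)$, except for $\partial_b\partial_z\tilde g=\mu z+O(z^2)$. Hence
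$$\kappa\beta_1=w+O(z^3),\qquad\kappa\beta_2=\frac{w-z^2}4+O(z^4),\qquad\kappa\beta_3+\mu z\beta_1=-\frac{wz}2+O(z^4).$$
In particular $\beta_1>0$, and we obtain the continuous map
\begin{equation}\label{eq:T}
T(w,z):=\Big(w+\frac{\beta_2}{\beta_1},\ z+\frac{\beta_3}{\beta_1}\Big)=\Big(\frac{1-z^2/w}4+O(z),\ \gamma z+O(z^2)\Big).
\end{equation}

(c) \emph{An orbit that stays in $U$.} Let $(w',z')=T(w,z)$. For small $\bar z$ we have $z/5\le z'\le4z/5$ on $U$. Moreover, $w'/z'^2<0$ when $w=z^2/2$, and $w'/z'^2>2$ when $w=2z^2$. Put $(w_k,z_k)=T^k(w_0,\bar z)$ for $w_0\in I_0=[\bar z^2/2,2\bar z^2]$.

The intermediate value theorem gives, by induction, compact intervals $I_0\supset I_1\supset\cdots$ such that $w_0\mapsto w_k/z_k^2$ maps $I_k$ continuously onto $[1/2,2]$. For $w_0\in\bigcap_kI_k$, the whole orbit stays in $U$. Then $z_k\to0$ and $w_k\to0$, so \eqref{eq:T} forces $w_k/z_k^2\to1$ and $z_{k+1}/z_k\to\gamma$.

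(d) \emph{The orbit is a run of \BD.} Let $k$ be large and $\x=(\be_1,w_k,z_k)$. The point
$$\y=\big((1-\beta_1,\beta_1,0),\,w_k+\beta_2,\,z_k+\beta_3\big)$$
lies in the relative interior of the facet $u_3=0$, and it is stationary on this facet for the subproblem at $\x$. The derivative of the subproblem objective at $\y$ in the direction $(\be_3-\be_1,0,0)$ tends to the corresponding derivative of $f$ at $(\be_1,0,0)$, which is $4$. So $\y$ is the unique solution of the subproblem.

The feasible part of the ray from $\x$ through $\y$ consists of the points $((1-b,b,0),w(b),z(b))$ with $0\le b\le1$. Here $(w(b),z(b))$ moves linearly from $(w_k,z_k)$ to $(w_{k+1},z_{k+1})$. The value $\phi(b)$ of $f$ along this segment satisfies
$$\phi(b)-\phi(1)=(1-b)\big[\,b(4b-w(b))+z_k^4M_k(b)\,\big],$$
where $M_k$ is a polynomial of degree at most two. By (c), its coefficients converge, and
$$M_k(0)\to(1-\gamma^4)/8\ge175/2048>1/12.$$
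Hence there is $b_0>0$ with $M_k\ge1/12$ on $[0,b_0]$ for large $k$. Since $w(b)\le w_k$, we have $b(4b-w(b))\ge-w_k^2/16=-(1+o(1))z_k^4/16$. So the bracket is positive on $[0,b_0]$. It is also positive on $[b_0,1]$, where it tends uniformly to $4b^2$.

Thus $b=1$ is the unique minimizer, and the next iterate is $(\be_2,w_{k+1},z_{k+1})$. By cyclic symmetry, the run started at $\x$ visits $\bu=\be_1,\be_2,\be_3$ in turn. Its limit points are the three points $(\be_i,0,0)$.
\end{proof}

\begin{remark}
The failure also occurs for the T-PSDC decomposition itself. The substitution $v_i=\ell_i(\x)$ maps $\calP$ bijectively onto a polytope and maps runs to runs. The objective becomes $\sum_{\mathcal I^+}v_i^{2p_i}-\sum_{\mathcal I^-}v_i^{2p_i}$, which is its own T-PSDC decomposition by the uniqueness in \cite[Lemma 1]{ZN}.
\end{remark}

\subsection{The role of the power-sum structure}
\begin{proposition}\label{prop:convex}
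There are strictly convex polynomials $g,h$ on $\R^2$ and a box $\calP$, on which $f=g-h$ is convex, such that a run of \BD\ makes no jump and does not converge. The guarded method produces the same run.
\end{proposition}
\begin{proof}
Let $\calP=[-1,1]\times[-\frac12,\frac12]$ and $f(u,z)=z^4+u^2z^6$. The Hessian of $f$ has a nonnegative diagonal and determinant $12z^8(2-7u^2z^2)$, so $f$ is convex on $\calP$. Let $h$ be the polynomial with $h(\bs0)=0$, $\nabla h(\bs0)=\bs0$ and
$$\nabla^2h=\operatorname{diag}\big((1-u^2)^2,\ 288(1+z^{10})\big),$$
and put $g=f+h$. Then $g_{uz}^2=144u^2z^{10}$. For $u^2\le2$ we have $g_{uu}g_{zz}\ge2z^6\cdot288z^4$, and for $u^2\ge2$ we have $g_{uu}g_{zz}\ge\frac12u^2\cdot288z^{10}$. So $g$ is convex. Both $g$ and $h$ grow superlinearly, and a coercive convex polynomial is strictly convex.

Let $\x=(-1,z)$ with $z>0$ small. Write the solution of $\nabla g(\y)=\nabla h(\x)$ as $\y=(-1+a,z-b)$. Then
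$$\int_0^as^2(2-s)^2\,\mathrm ds=2(1-a)(z-b)^6,\qquad288\int_{z-b}^z(1+s^{10})\,\mathrm ds=4(z-b)^3+6(1-a)^2(z-b)^5.$$
Comparing signs gives $0<b<z$ and then $0<a<1$. So $\y\in\calP$ solves the subproblem. As $z\to0$, we have $b\sim z^3/72$ and $a\sim(3/2)^{1/3}z^2$. Hence $2b/a\sim\gamma z$ with $\gamma=(2/3)^{1/3}/36$.

The ray from $\x$ through $\y$ therefore leaves $\calP$ at $(1,z')$, where $z'=z-2b/a$ lies in $[z/2,(1-\gamma/2)z]$. Along the ray, the derivative of $f$ with respect to $u$ is
$$f_u-(b/a)f_z\le2z^6-\gamma z^4/8<0.$$
So the next iterate is $(1,z')$, and the step is not a jump. By the symmetry $u\mapsto-u$, the iterates alternate between the sides $u=-1$ and $u=1$.
\end{proof}

\section{Conclusions and future work}
Strong convexity is not needed for the criticality and rate results of \cite{ZN}, and square summability can be replaced by the uniform bound \eqref{eq:main}. For bounded runs, the resulting complexity $O(\varepsilon^{-1})$ is tight. With a power-sum decomposition, the iterates converge without regularization and without a bound on the step sizes, once inefficient jumps are excluded. From degree three on, the unmodified line search does not guarantee convergence.

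Three questions remain open. First, when $p>1$ in Theorem \ref{thm:conv} we proved convergence but not finite Euclidean length. Second, for $\calP=\R^n$ and even $d\ge4$, the best constant in \eqref{eq:main} lies between $(d/2)^{n-2}$ and $(2d)^n$, up to factors polynomial in $n$. We do not know its exact growth, nor whether the factor $N_\calP$ is necessary. Third, our analysis assumes exact solutions of the subproblems. The dual solver used in \cite{ZN} relies on $\rho>0$, so an efficient solver for unregularized power-sum subproblems would be useful.

\end{document}
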